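\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qm}{q^{MR}}
\newcommand{\Pm}{\Pi^{MR}}
\newcommand{\xm}{\xi^{MR}}

\begin{document}

\title{Paying an Information Intermediary:\\ Optimal Commissions in Monopolistic Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist posts a menu of qualities, prices and sales commissions. An intermediary, who values consumer surplus and puts weight $\gamma$ on his commission income, then designs the buyer's information. We assume smooth primitives, an increasing hazard rate, and a buyer who follows recommendations when indifferent. When the intermediary has no bias toward quality, we reduce the seller's problem over all menus and signals to an exact formula over interval partitions. For every $\gamma>0$ the seller earns strictly more than the Mussa--Rosen profit, and the optimal product line is discrete. It is finite for $\gamma>1$, and this threshold is sharp. The optimum is approached by pairing each commissioned product with a slightly better one that pays no commission. A small cap $\varepsilon$ on commissions still leaves the seller a gain of order $\sqrt\varepsilon$. If $\gamma\le1$, requiring commissions to increase with quality removes the whole gain. For a biased intermediary we determine profit and total commissions to first order when the bias and $\gamma$ are small.
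\end{abstract}

\section{Introduction}

Buyers often do not know what a better version of a product is worth to them, and they ask reviewers, brokers or platforms. Many of these intermediaries care about the people they advise. Many are also paid by the seller, sale by sale. One might hope that an intermediary who cares mostly about consumers is too expensive to buy, or at least that small payments have small effects.

In this paper we show that both hopes fail when the seller designs the product line and the commissions together. We use the model of Kyriazis and Lou (2026). A seller (she) posts a menu of qualities. An intermediary (he), who cares about consumer surplus and may have a bias $b$ toward quality, then commits to a signal about the buyer's valuation. Kyriazis and Lou exclude payments to the intermediary and list them first among their open questions. They also suggest that commissions could substitute for product variety. We let the seller attach any nonnegative commission to any item, and let the intermediary value a dollar of commission at $\gamma$ dollars of consumer surplus.

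Suppose that a laptop maker wants a reviewer to recommend one configuration to a broad group of readers, and prices it at the group's average valuation. The reviewer would prefer to drop the readers who overpay. With an ordinary commission he can do so and still be paid on the remaining sales. Now let the seller add a slightly better configuration that pays no commission. A more selective recommendation is better news, so readers who receive it buy the better configuration, and the reviewer loses the commission on all of them. The buyers' own choices thus monitor the intermediary. Along a product line, pooling intervals of length $h$ raises revenue at order $h$, and the commissions that sustain it are only of order $h^2$.

Our main result, Theorem~\ref{exact}, solves the seller's problem for an unbiased intermediary. Like all our results, it assumes smooth primitives, an increasing hazard rate, and a buyer who follows the recommendation when indifferent. No menu and no signal do better than interval pooling supported by such pairs of products, in the limit as the two products in each pair become identical. The seller beats the Mussa--Rosen profit for every $\gamma>0$, and her product line is discrete. It is finite when $\gamma>1$ and countably infinite when $\gamma$ is small; for a uniform prior the change occurs exactly at $\gamma=1$. With a uniform prior, quadratic cost and $\gamma\geq 3/2$, the solution has one product and leaves the buyer no surplus.

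Theorem~\ref{small} allows for bias. When $b$ and $\gamma$ are small, it gives the seller's profit and commission bill to first order. In the menu that achieves this profit, commissions go to the products whose marginal markup exceeds $b/\gamma$. These lie at the low end of the line, which becomes sparser.

Theorem~\ref{regulation} compares two regulations. With an unbiased intermediary, a small cap $\varepsilon$ per sale leaves the seller a gain of order $\sqrt\varepsilon$, and we find the exact constant. If instead commissions must increase with quality, and $\gamma\le1$, she gains nothing from commissions of any size.

\subsection*{Related Literature}

The closest papers are Kyriazis and Lou (2026) and Bergemann, Heumann and Morris (2022). In the first, an unbiased intermediary leads to the outcome of Mussa and Rosen (1978). In the second, the seller controls the signal at no cost and offers a finite menu; see also Bergemann and Pesendorfer (2007) and Bergemann, Heumann and Morris (2026). These correspond to $\gamma=0$ and $\gamma=\infty$. We take two ideas from Bergemann, Heumann and Morris: pooling saves rent at first order and distorts at second order, and revenue is linear in the quantile function of posterior means. What we add is the exact cost of obtaining pooling from a third party. We also use the extreme-point theorem of Kleiner, Moldovanu and Strack (2021), the price functions of Dworczak and Martini (2019), and pricing by increments as in Wilson (1993).

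An advisor who weighs commissions against his customers' interests is central to Inderst and Ottaviani (2012). Schuler (2020) studies commission caps, and Honda, Inderst and Ottaviani (2022) show that nonlinear bonuses reduce the advisor's rent. Achim, Li and Yang (2025) study a seller who uses prices and payments to influence an information provider, and Boleslavsky, Jungbauer and Shadmehr (2026) study commissions paid to a platform that designs a search algorithm. Our focus is on the product line as part of the incentive scheme. The form of the bias goes back to Malenko and Tsoy (2019).

Finally, Rappoport and Somma (2017) and Whitmeyer and Zhang (2022) study how to pay an agent for acquiring information, and Mensch and Ravid (2022) use items that are not sold to steer a buyer's costly learning. Here the commission-free items make a payment per sale act like a payment contingent on the buyer's posterior mean.

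\subsection*{Organization of the Paper}

Section 2 sets out the model. Section 3 bounds the cost of pooling and constructs the menus we use. Section 4 treats the unbiased intermediary, and Section 5 the biased one. Section 6 works out the uniform-quadratic case, Section 7 discusses regulation, and Section 8 concludes. Proofs are in the Appendix.

\section{Model}

The buyer's type $\theta\in[0,1]$ has distribution $F$ and density $f$. Neither the buyer nor the seller observes it. Quality $q\in[0,\bar q]$ costs $c(q)$. Write $H=(1-F)/f$. We maintain the following assumption throughout.

\begin{assumption}
The density $f$ is $C^1$ and strictly positive on $[0,1]$, and $H$ is nonincreasing. The cost $c$ is $C^2$, with $c''>0$, $c(0)=0$ and $0\le c'(0)<1<c'(\bar q)$.
\end{assumption}

A menu is a compact set $M\subset[0,\bar q]\times\mathbb R_+^2$ containing $(0,0,0)$. An item $(q,t,k)$ has quality $q$, price $t$ and commission $k$. If it is bought, the buyer, the intermediary and the seller receive, respectively,
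\[
\theta q-t,\qquad (\theta+b)q-t+\gamma k,\qquad t-c(q)-k .
\]
The parameters $b\ge0$ and $\gamma>0$ are commonly known. Setting $k\equiv0$ gives the model of Kyriazis and Lou (2026).

The seller posts $M$. The intermediary commits to a signal. The buyer observes its realization, forms a posterior mean $w$, and picks an item. When indifferent, he follows the intermediary's recommendation. The indirect utilities of the buyer and the intermediary are
\[
U(w)=\max_{M}\,(wq-t),\qquad
v(w)=U(w)+\max\{bq+\gamma k:(q,t,k)\in M,\ wq-t=U(w)\}.
\]
A distribution $G$ of posterior means is feasible, written $G\in MPC(F)$, if and only if
\[
I(x):=\int_0^x (F-G)\ge0\quad\text{for all }x\in[0,1],\qquad I(1)=0 .
\]
An \emph{outcome} consists of a menu, a possibly random choice at each $w$ of an item attaining $v(w)$, and a distribution $G$ with
\begin{equation}
G\in\argmax_{G'\in MPC(F)}\int v\,dG'. \tag{I-OB}
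\end{equation}
We write $\Pi(b,\gamma)$ for the supremum of the seller's expected profit over all outcomes.

\section{Preliminary Analysis}

\subsection{Pricing Quality Increments}

Fix an outcome. For $\ell\in(0,\bar q]$, let $x(\ell)=\inf\{w\in[0,1]:U'_+(w)\ge\ell\}$, with $\inf\emptyset=1$. Since $U$ is convex and $U(0)=0$,
\[
U(w)=\int_0^{\bar q}(w-x(\ell))_+\,d\ell .
\]
If $(q,t,k)$ is optimal for the buyer at $w$, then $x(\ell)\le w$ for $\ell\le q$ and $x(\ell)\ge w$ for $\ell>q$. Hence $t=\int_0^q x(\ell)\,d\ell$, so $x(\ell)$ is the price of the $\ell$-th increment of quality.

Let $Q$ be the quality bought, and define the marginal type $\xi(\ell)$ by $1-F(\xi(\ell))=\Pr(Q\ge\ell)$. Then
\begin{equation}\label{sandwich}
G(x(\ell)-)\le F(\xi(\ell))\le G(x(\ell)).
\end{equation}
If $K$ is the expected commission, the seller's profit is
\begin{equation}\label{profit}
\int_0^{\bar q}\big(1-F(\xi(\ell))\big)\big(x(\ell)-c'(\ell)\big)\,d\ell-K .
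\end{equation}

Under full disclosure $x=\xi$, and increment $\ell$ earns $g(\xi(\ell),c'(\ell))$, where
\[
g(\theta,y)=(1-F(\theta))(\theta-y).
\]
The unique maximizer $\xm(\ell)$ solves $\theta-H(\theta)=c'(\ell)$ if $c'(\ell)<1$, and equals $1$ otherwise. Let $\theta_*\in(0,1)$ solve $\theta-H(\theta)=c'(0)$. The Mussa--Rosen allocation $\qm$ is zero below $\theta_*$. On $[\theta_*,1]$ it is the inverse of $\xm$ and has a continuous, strictly positive derivative. Its profit is
\[
\Pm=\int_0^{\bar q} g(\xm(\ell),c'(\ell))\,d\ell=\EE\max_q\big[(\theta-H(\theta))q-c(q)\big].
\]

\subsection{The Cost of Pooling}

For $a<z$, define
\[
m(a,z)=F(z)-F(a),\qquad \mu(a,z)=\EE(\theta\mid a\le\theta\le z),\qquad \alpha(a,z)=m\,\frac{z-\mu}{z-a},
\]
and set $\mu(a,a)=a$ and $\alpha(a,a)=0$.

Call the components $J=(a,z)$ of $\{I>0\}$ the \emph{pooling intervals} of $G$. The signal inside such an interval can be arbitrary. At a zero $x$ of $I$ we have $G(x-)=G(x)=F(x)$, because $I\ge0$ and $F$ is continuous. So $G$ and $F$ have the same mass and mean on each $J$, and $x(\ell)=\xi(\ell)$ unless $x(\ell)$ lies in a pooling interval. Let $L_J=\{\ell:x(\ell)\in J\}$ and $K_J=\EE[k\mathbf 1_{w\in J}]$.

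\begin{lemma}\label{cost}
In every outcome, each pooling interval $J=(a,z)$ satisfies
\[
\gamma K_J\ge\int_{L_J}\big[\Gamma_J(x(\ell))-b\,\alpha(a,z)\big]\,d\ell,
\]
where
\[
\Gamma_J(x)=\int_J\Big[\frac{(w-a)(z-x)}{z-a}-(w-x)_+\Big]\,dG(w)\ge0 .
\]
\end{lemma}

The intermediary can always spread a little of the pooled mass toward the ends of $J$. His commissions must cover what he would gain by doing so.

\subsection{Promoted and Plain Items}

The next lemma gives the menus we use. Take intervals with $0\le a_1<z_1\le a_2<\dots<z_N\le1$ whose means $w_i=\mu(a_i,z_i)$ satisfy $w_i-a_i\ge b$. Take qualities $0=q_0<q_1<\dots<q_N\le\bar q$, and put $\Delta_i=q_i-q_{i-1}$ and
\begin{equation}\label{menu}
t_i=\sum_{j\le i}w_j\Delta_j,\qquad k_i=\frac{\Delta_i\,(w_i-a_i-b)(z_i-w_i)}{\gamma\,(z_i-a_i)} .
\end{equation}
Define the net revenue of an interval by
\begin{equation}\label{rho}
\rho(a,z)=(1-F(a))\,\mu(a,z)-\frac{\alpha(a,z)}{\gamma}\big(\mu(a,z)-a-b\big).
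\end{equation}

\begin{lemma}\label{twins}
Let $0<\delta<\min_i\Delta_i$. Consider the menu that consists of $(0,0,0)$, the \emph{plain} items $(q_i,t_i,0)$, and the \emph{promoted} items $(q_i-\delta,\ t_i-w_i\delta,\ k_i+b\delta/\gamma)$. Pooling each $[a_i,z_i]$ into a recommendation of promoted item $i$, and revealing all other types, satisfies (I-OB). As $\delta\to0$, profit tends to
\[
\sum_{i=1}^N\int_{q_{i-1}}^{q_i}\big[\rho(a_i,z_i)-(1-F(a_i))\,c'(\ell)\big]\,d\ell .
\]
\end{lemma}

Prices in \eqref{menu} accumulate along the product line, but commissions do not. The intermediary is not tempted to move buyers down to the previous promoted item, since that would raise the posterior mean there and forfeit its commission. From now on we count each promoted item and its plain counterpart as one product.

\begin{example}\label{ex}
Let $F$ be uniform, $c(q)=q^2/2$, $b=0$ and $\gamma=1$. Mussa--Rosen gives profit $1/12$ and consumer surplus $1/24$. Now take the single interval $[5/9,1]$ and $q_1=2/3$, so that $t_1=14/27$ and $k_1=2/27$. Profit tends to $8/81>1/12$, and consumer surplus is zero.
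\end{example}

\section{Unbiased Intermediary}

In this section $b=0$, so the intermediary cares only about the buyer and his own income.

\begin{definition}
A \emph{partition} is a closed set $P\subseteq[0,1]$ containing $0$ and $1$. Its \emph{cells} are the intervals $[a,z]$ with $a,z\in P$, $a\le z$, and no point of $P$ strictly between $a$ and $z$. A cell $[a,a]$ is a \emph{revealed type}. For a marginal cost $y$, let
\[
V_P(y)=\max_{\text{cells }[a,z]}\big[\rho(a,z)-(1-F(a))\,y\big].
\]
A cell with $a<1$ is \emph{active} if it attains $V_P(c'(\ell))$ for a set of $\ell$ of positive measure.
\end{definition}

Each cell defines a line in $y$, and $V_P$ is the upper envelope of these lines. The cell $[1,1]$ has value zero and stands for not selling the increment.

\begin{theorem}\label{exact}
Let $b=0$ and $\gamma>0$.
\begin{itemize}
\item[(i)] The seller's value is
\begin{equation}\label{program}
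\Pi(0,\gamma)=\max_P\int_0^{\bar q}V_P(c'(\ell))\,d\ell ,
\end{equation}
and it is approached by the menus of Lemma~\ref{twins}.
\item[(ii)] In every maximizing partition, the active cells have positive length and form a finite sequence, or an infinite sequence that accumulates only at $1$. Moreover, $\Pi(0,\gamma)>\Pm$.
\item[(iii)] If $\gamma>1$, every maximizing partition has finitely many active cells. There is a number $\gamma_F\in(0,1]$, depending only on $F$, such that for $\gamma\le\gamma_F$ every maximizing partition has infinitely many. For the uniform prior, $\gamma_F=1$.
\end{itemize}
\end{theorem}

A maximizing partition determines the product line. Each active cell gets one product, $\Delta_i$ is the measure of the increments for which that cell attains $V_P$, and prices and commissions are given by \eqref{menu}. If the second term of \eqref{rho} is dropped, \eqref{program} becomes the problem of a seller who chooses an interval partition herself, as in Bergemann, Heumann and Morris (2022).

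Part (ii) holds because the first term of \eqref{rho} is of first order in the length of a cell and the second is of second order. This comparison breaks down at the top, where $1-F(a)$ is as small as the cell. The two terms then have the same order, and $\gamma$ decides whether the seller keeps adding products. Under a uniform prior, for instance, removing the highest types from the top cell lowers revenue and lowers commissions, and the saving exceeds the loss at the margin exactly when $\gamma<1$.

\section{Low Bias}

A biased intermediary pools some types without being paid. By \eqref{menu}, an interval whose mean exceeds its lower end by exactly $b$ needs no commission. These are the intervals in Proposition 5 of Kyriazis and Lou (2026). The question is where the seller pays for wider ones.

Consider a short interval near $\theta$ whose mean exceeds its lower end by $d\ge b$. Per unit of quality, pooling raises revenue by $(1-F(\theta))d$ and costs about $f(\theta)d(d-b)/\gamma$. The best choice is
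\begin{equation}\label{dstar}
d(\theta)=\max\Big\{b,\ \frac{b+\gamma H(\theta)}2\Big\}.
\end{equation}
The next theorem shows that no other menu or signal does better at first order.

\begin{theorem}\label{small}
Let $b\ge0$, $\gamma>0$ and $\eta=b+\gamma$. As $\eta\to0$, with no restriction on the ratio $b/\gamma$,
\[
\Pi(b,\gamma)=\Pm+b\,\EE[\qm(\theta)]+\frac1{4\gamma}\int(\gamma H-b)_+^2\,f\,d\qm+o(\eta).
\]
This profit is reached, up to $o(\eta)$, by Lemma~\ref{twins} with adjacent intervals satisfying $w_i-a_i=d(a_i)$. There $k_i>0$ if and only if $\gamma H(a_i)>b$. Every family of outcomes with profit $\Pi(b,\gamma)-o(\eta)$ has expected commission
\[
K=\frac1{4\gamma}\int(\gamma^2H^2-b^2)_+\,f\,d\qm+o(\eta).
\]
\end{theorem}

On $[\theta_*,1]$, $H(\theta)=\theta-c'(\qm(\theta))$ is the Mussa--Rosen markup on the marginal increment, and it is nonincreasing. Commissions therefore have first-order value only when $\gamma$ times the largest markup exceeds $b$. In the menu above, intervals at the high end have length about $2b$, as they do without commissions. At the low end they widen to about $b+\gamma H$. In this sense commissions do substitute for variety, as Kyriazis and Lou suggested.

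\section{The Uniform-Quadratic Environment}

Let $F$ be uniform and $c(q)=q^2/2$. Theorem~\ref{small} becomes
\[
\Pi(b,\gamma)=\frac1{12}+\frac b4+\frac{(\gamma-2b)_+^3}{48\gamma^2}+o(b+\gamma).
\]
For an unbiased intermediary there are three regimes.

\begin{proposition}\label{uq}
In the uniform-quadratic environment with $b=0$, the number of active cells in a maximizing partition is infinite if $\gamma\le1$, finite and at least two if $1<\gamma<3/2$, and one if $\gamma\ge3/2$. In the last case the active cell is $[1-u,1]$, with
\[
u=\frac{4\gamma}{3(2\gamma+1)},\qquad q_1=\frac23,\qquad t_1=\frac{2-u}{3},\qquad k_1=\frac{u}{6\gamma},\qquad \Pi(0,\gamma)=\frac{2u}9 ,
\]
and the corresponding outcomes of Lemma~\ref{twins} leave the buyer no surplus.
\end{proposition}

Thus a moderate interest in money takes consumer surplus from $1/24$ to zero, its level when the seller controls the signal herself. The buyer understands the signal and knows the commission, so disclosure does not protect him.

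\section{Discussion: Regulating Commissions}

Call commissions \emph{monotone} if $q'\ge q$ implies $k'\ge k$ for any two items $(q,t,k)$ and $(q',t',k')$. A flat fee per sale is monotone. So is a fixed percentage of the price on a menu without dominated items.

\begin{theorem}\label{regulation}
\begin{itemize}
\item[(i)] If $\gamma\le1$, no outcome with monotone commissions earns more than
\[
\EE\max_q\big[(\theta+b-H(\theta))q-c(q)\big].
\]
Relative to the best profit without commissions, they then add nothing when $b=0$, and at most $O(b^2)$ as $b\to0$. If $\gamma>1$ and $b=0$, some outcome with monotone commissions earns more than $\Pm$.
\item[(ii)] Let $b=0$, fix $\gamma>0$, and require $k\le\varepsilon$ for every item. As $\varepsilon\to0$, the supremum of the seller's profit is
\[
\Pm+\sqrt{\gamma\varepsilon}\int_{\theta_*}^1(1-F(\theta))\sqrt{(\qm)'(\theta)}\,d\theta+o(\sqrt\varepsilon).
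\]
\end{itemize}
\end{theorem}

Under a tight cap, the seller's gain per dollar of commission is unbounded. The product line is what makes this possible: the commission in \eqref{menu} is proportional to an interval length times a quality step, and each can be of order $\sqrt\varepsilon$. Monotonicity rules out the plain items. In Example~\ref{ex} it brings profit back to $1/12$, as a ban would.

\section{Conclusion}

A seller who designs her product line together with her commissions can make the intermediary's pay depend on the beliefs he induces. With an unbiased intermediary this is profitable for every $\gamma>0$, and the seller's problem reduces to the choice of an interval partition. When the intermediary values money no more than consumer surplus, her whole gain comes from commissions that fall somewhere as quality rises.

Three limits remain. The seller's value is a supremum, and we do not claim that a single menu attains it. For $b>0$ we determine it only to first order. Finally, the expansions in Theorems~\ref{small} and~\ref{regulation} do not determine the change in consumer surplus.

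\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Achim, P., B. Li and L. L. Yang (2025). Endorsements and referrals: Product recommendations in bilateral trade. CRC TR 224 Discussion Paper 657.
\item Bergemann, D., T. Heumann and S. Morris (2022). Screening with persuasion. arXiv:2212.03360.
\item Bergemann, D., T. Heumann and S. Morris (2026). Information design and mechanism design: An integrated framework. arXiv:2601.17267.
\item Bergemann, D. and M. Pesendorfer (2007). Information structures in optimal auctions. \emph{Journal of Economic Theory} 137, 580--609.
\item Boleslavsky, R., T. Jungbauer and M. Shadmehr (2026). Algorithm transparency and search manipulation: Steering vs.\ persuasion. arXiv:2608.12558.
\item Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. \emph{Journal of Political Economy} 127, 1993--2048.
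\item Honda, J., R. Inderst and M. Ottaviani (2022). When liability is not enough: Regulating bonus payments in markets with advice. Working paper.
\item Inderst, R. and M. Ottaviani (2012). Competition through commissions and kickbacks. \emph{American Economic Review} 102, 780--809.
\item Kleiner, A., B. Moldovanu and P. Strack (2021). Extreme points and majorization: Economic applications. \emph{Econometrica} 89, 1557--1593.
\item Kyriazis, P. and E. Y. Lou (2026). Information intermediaries in monopolistic screening. arXiv:2604.09343.
\item Malenko, A. and A. Tsoy (2019). Selling to advised buyers. \emph{American Economic Review} 109, 1323--1348.
\item Mensch, J. and D. Ravid (2022). Monopoly, product quality, and flexible learning. arXiv:2202.09985.
\item Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.
\item Rappoport, D. and V. Somma (2017). Incentivizing information design. Working paper.
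\item Schuler, S. (2020). Capping commissions in the presence of price competition. MPRA Paper 104867.
\item Whitmeyer, M. and K. Zhang (2022). Buying opinions. Working paper.
\item Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.
\end{list}

\section*{Appendix}

We write $\lambda=1/\gamma$, and $|L|$ for Lebesgue measure. Constants depend only on $F$ and $c$, and also on $\gamma$ where $\gamma$ is fixed. The \emph{chord} of a function on an interval is the affine function that agrees with it at both ends.

\subsection*{Proof of Lemma \ref{cost}}

Take $[a',z']\subset J$. Move a fraction $\epsilon$ of the mass that $G$ puts on $[a',z']$ to the two endpoints, preserving its mean. This changes $I$ only on $[a',z']$, and by at most $\epsilon$, so it is feasible for small $\epsilon$. By (I-OB), the $G$-integral of $v$ over $[a',z']$ is at least that of its chord.

We have $v\ge U+bU'_+$, since the highest quality that is optimal for the buyer at $w$ is $U'_+(w)$. Let $a'\downarrow a$ and $z'\uparrow z$, and let $\bar U$ be the chord of $U$ on $[a,z]$. Then
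\[
\int_Jv\,dG\ge\int_J\bar U\,dG+b\big[\alpha U'_+(a)+(m-\alpha)U'_-(z)\big].
\]
On $J$ the quality bought is at most $U'_-(z)$, so the left side is at most $\int_JU\,dG+bmU'_-(z)+\gamma K_J$. Finally, $U'_-(z)-U'_+(a)=|L_J|$, and the increment representation of $U$ gives $\int_J(\bar U-U)\,dG=\int_{L_J}\Gamma_J(x(\ell))\,d\ell$. \qed

\subsection*{Proof of Lemma \ref{twins}}

The menu gives $U(w)=\sum_i\Delta_i(w-w_i)_+$. In quality and price, promoted item $i$ is a strict convex combination of plain items $i-1$ and $i$, where item $0$ is the outside option. It is therefore optimal for the buyer at $w_i$ and nowhere else. With $v_0=U+bU'_+$, we have $v(w_i)=v_0(w_i)+\gamma k_i$, and $v=v_0$ at all other points.

Let $p$ be the chord of $v_0$ on each $[a_i,z_i]$, and let $p=v_0$ elsewhere. Its slope on $[a_i,z_i]$ is
\[
\beta_i=q_{i-1}+\Delta_i\,\frac{z_i-w_i+b}{z_i-a_i}\in[q_{i-1},q_i],
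\]
because $w_i-a_i\ge b$. Its slope is $0$ before the first interval, and $q_i$ from $z_i$ to the next interval or to $1$. So $p$ is convex. Since $v_0$ has slope $q_{i-1}$ on $[a_i,w_i)$ and slope $q_i$ on $[w_i,z_i]$, we have $p\ge v_0$. Also $p(w_i)-v_0(w_i)=(q_i-\beta_i)(z_i-w_i)=\gamma k_i$.

Thus $p\ge v$, with equality on the support of the proposed $G$, and $p$ is affine on each pooled interval. For any $G'\in MPC(F)$,
\[
\int v\,dG'\le\int p\,dG'\le\int p\,dF=\int p\,dG=\int v\,dG .
\]
In the limit $\delta\to0$, the increments in $(q_{i-1},q_i]$ are sold at price $w_i$ to the types above $a_i$, and $k_i$ is paid with probability $m(a_i,z_i)$. This gives the stated profit. \qed

\subsection*{Proof of Theorem \ref{exact}}

\subsubsection*{Part (i)}

\emph{The maximum exists.} Partitions form a compact set in the Hausdorff metric. If $P_n\to P$, every limit of cells of $P_n$ is a cell of $P$. Since $\rho$ is continuous on $\{a\le z\}$, $V_P(y)$ is upper semicontinuous in $P$. By Fatou's lemma, so is the objective in \eqref{program}.

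\emph{The seller can approach it.} The lines of the cells are 1-Lipschitz, so finitely many of them approximate $V_P$ uniformly on $[c'(0),c'(\bar q)]$. Set $[1,1]$ aside. Shrink the chosen cells of positive length slightly, and thicken the chosen revealed types into disjoint short intervals. This changes the lines arbitrarily little. Assign each increment to the best line, or leave it unsold if no line is positive. A higher interval has a flatter line, so the assigned interval moves up with $\ell$, and the unsold increments come last. Now apply Lemma~\ref{twins} to the intervals that are used.

\emph{She cannot exceed it.} We use Proposition 1 and Theorem 1 of Kleiner, Moldovanu and Strack (2021), in the following form. Let $W$ and $W_0$ be bounded nondecreasing functions on $[s_0,s_1]$, with $\int_s^{s_1}W\le\int_s^{s_1}W_0$ for all $s$ and equality at $s_0$. Then $W$ is the barycenter in $L^1$ of a probability distribution over functions that equal the average of $W_0$ on each of a family of disjoint intervals, and equal $W_0$ elsewhere.

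Fix an outcome and a pooling interval $J=(a,z)$. Apply this result on $[F(a),F(z)]$, with $W$ the quantile function of $G$ and $W_0=F^{-1}$. We get $W=\EE W_\pi$. Here $\pi$ is a random partition of $[a,z]$, and $W_\pi$ is the quantile function of the distribution $G_\pi$ that pools its cells. For all these functions, define the left limit at $F(a)$ to be $a$ and the right limit at $F(z)$ to be $z$. Averaging over shrinking intervals and using bounded convergence gives $W(s\pm)=\EE W_\pi(s\pm)$ for every $s$.

Take $\ell\in L_J$, and write $x=x(\ell)$, $s=F(\xi(\ell))$ and $y=c'(\ell)$. By \eqref{sandwich}, $x$ is a convex combination of $W(s-)$ and $W(s+)$, so $\int_J(w-x)_+\,dG=\int_s^{F(z)}(W-x)$. By \eqref{profit} and Lemma~\ref{cost}, the increments in $L_J$ earn at most $\int_{L_J}\Phi_\ell(x,W)\,d\ell$ net of $K_J$, where
\[
\Phi_\ell(x,W)=(1-s)(x-y)-\lambda\Big[(m-\alpha)(z-x)-\int_s^{F(z)}(W-x)\Big].
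\]
Let $x_\pi$ be the same convex combination of $W_\pi(s-)$ and $W_\pi(s+)$. Since $\Phi_\ell$ is affine in $(x,W)$, we have $\Phi_\ell(x,W)=\EE\,\Phi_\ell(x_\pi,W_\pi)$. By Fubini's theorem, some realization $\pi$ satisfies
\[
\int_{L_J}\Phi_\ell(x,W)\,d\ell\le\int_{L_J}\Phi_\ell(x_\pi,W_\pi)\,d\ell .
\]

We claim that $\Phi_\ell(x_\pi,W_\pi)$ is at most the value at $y$ of some cell of $\pi$. By construction $G_\pi(x_\pi-)\le s\le G_\pi(x_\pi)$. So the bracket in $\Phi_\ell(x_\pi,W_\pi)$ equals $\int_J(\bar e-e)\,dG_\pi\ge0$, where $e(w)=(w-x_\pi)_+$ and $\bar e$ is its chord on $[a,z]$.

If $x_\pi\in\pi$, then $s=F(x_\pi)$, and the revealed type $x_\pi$ proves the claim. Otherwise $x_\pi$ is interior to a cell $[a',z']$, with mean $\mu'$. If $x_\pi>\mu'$, then $s=F(z')$, and the revealed type $z'$ proves the claim.

Suppose that $x_\pi\le\mu'$. Since $e$ is convex, $\bar e$ lies above the chord of $e$ on $[a',z']$. The atom at $\mu'$ therefore contributes at least $\alpha(a',z')(x_\pi-a')$ to the bracket, and
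\[
\Phi_\ell(x_\pi,W_\pi)\le(1-s)(x_\pi-y)-\lambda\,\alpha(a',z')(x_\pi-a').
\]
If $x_\pi<\mu'$, then $s=F(a')$. The bound is affine in $x_\pi$, and at $a'$ and $\mu'$ it equals the values of $[a',a']$ and $[a',z']$. If $x_\pi=\mu'$, the bound is affine in $s\in[F(a'),F(z')]$, and at the two ends it is at most the values of $[a',z']$ and $[z',z']$. This proves the claim.

Let $P$ be the union of $\{I=0\}$ and the partitions chosen for all $J$. It is closed. An increment in no $L_J$ earns the value of the revealed type $x(\ell)\in P$. Hence profit is at most $\int V_P(c'(\ell))\,d\ell$.

\subsubsection*{Part (ii)}

Let $P$ be a maximizer. Uniformly in $a\le z$,
\begin{equation}\label{expand}
\rho(a,z)-(1-F(a))y=(1-F(a))\Big(\frac{a+z}2-y\Big)+O\big((z-a)^2\big).
\end{equation}
We first show that no revealed type $\theta<1$ attains $V_P(y_0)$ at any $y_0\in[c'(0),c'(\bar q)]$. Suppose one does. By \eqref{expand}, there is $c_1>0$ such that, for small $h$, the line of $[\theta,\theta+h]$ exceeds $V_P(y)$ by at least $c_1h$ whenever $|y-y_0|\le c_1h$. Making $[\theta,\theta+h]$ a cell thus gains at least a constant times $h^2$ on those increments.

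If $P$ has a cell $[\theta,z]$ with $z>\theta$, its line is parallel to that of $[\theta,\theta]$ and weakly below it. Adding the point $\theta+h$ to $P$ then loses nothing, a contradiction.

Otherwise $\theta+h\in P$ for arbitrarily small $h>0$. Delete the points of $P$ in $(\theta,\theta+h)$. By \eqref{expand}, a deleted cell $[a',z']$ has value at most $\chi(a')+O(h^2)$, where
\[
\chi(a')=(1-F(a'))\Big(\frac{a'+\theta+h}2-y\Big).
\]
Since $\chi''$ is bounded, $\chi(a')\le\max\{\chi(\theta),\chi(\theta+h)\}+O(h^2)$. Up to $O(h^2)$, these two numbers are the values of the new cell and of the revealed type $\theta+h$. So the envelope falls by at most $O(h^2)$. Apart from a null set, it falls only where $F(\theta)<1+V_P'(y)<F(\theta+h)$, and the measure of that set tends to zero. The loss is $o(h^2)$, again a contradiction.

The cells that attain $V_P$ somewhere on $[c'(0),c'(\bar q)]$ form a compact set. For any $\bar\theta<1$, those with $a\le\bar\theta$ therefore have lengths bounded away from zero, and so are finite in number. It follows that $V_P$ is the envelope of the active lines and zero on this range. Some cell is active, because $\Pi(0,\gamma)\ge\Pm>0$. Finally, the partition $P=[0,1]$ has value $\Pm$, and the revealed type $\theta_*$ attains its envelope at $c'(0)$. So it is not a maximizer.

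\subsubsection*{Part (iii)}

For a cell $[a,z]$ put $h=z-a$, $A=\mu-a$, $B=z-\mu$ and $T=mAB/h$, so that $\rho=(1-F(a))\mu-\lambda T$. Differentiation gives
\begin{equation}\label{derivs}
\begin{aligned}
\mu_a&=\frac{f(a)A}{m}, &\qquad -T_a&=\frac{f(a)A^2}{h}+\frac{mB^2}{h^2},\\
\mu_z&=\frac{f(z)B}{m}, & T_z&=\frac{f(z)B^2}{h}+\frac{mA^2}{h^2}.
\end{aligned}
\end{equation}

\emph{Small $\gamma$.} Evaluating at $z=1$, define
\[
\gamma_F=\inf_{a<1}\Big[\frac Bh+\frac{mA^2}{f(1)Bh^2}\Big].
\]
The bracket is at least $\min f/(2\max f)$, tends to $1$ as $a\to1$, and equals $1$ for the uniform prior. By \eqref{derivs}, $\gamma\le\gamma_F$ implies $\rho_z(a,1)\le0$ for all $a<1$.

Let $\gamma\le\gamma_F$, and suppose there is a last active cell $[a,z]$. Then $V_P=0$ on $[y_1,1]$, where $y_1=\max\{\mu(a,z),c'(0)\}<1$. If $z<1$, adding a point of $(\max\{z,y_1\},1)$ to $P$ keeps every active cell and makes the envelope positive just above $y_1$. If $z=1$, add the point $1-\epsilon$. The last active line falls by at most $o(\epsilon)$, and the revealed type $1-\epsilon$ yields a gain of order $\epsilon$ on $[y_1,1]$. In both cases $P$ is not a maximizer.

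\emph{The case $\gamma>1$.} Suppose there are infinitely many active cells $[a_n,z_n]$, so that $a_n\uparrow1$. Change variables to
\[
u=1-F(a),\qquad u'=1-F(z),\qquad r=f(1)(1-y).
\]
Multiplied by $f(1)$, the line of a cell is $ur-\sigma(u,u')$, where $\sigma=f(1)[u(1-\mu)+\lambda T]$. For the uniform prior, $\sigma$ and its partial derivatives are
\begin{gather*}
\sigma^0(u,u')=\frac{u(u+u')}2+\frac{\lambda(u-u')^2}4,\\
2\sigma^0_1=(2+\lambda)u+(1-\lambda)u',\qquad 2\sigma^0_2=(1-\lambda)u+\lambda u' .
\end{gather*}
In general, \eqref{derivs} gives $\sigma_j=\sigma_j^0+o(u)$ and $\sigma=\sigma^0+o(u^2)$ as $u\to0$, uniformly in $u'\in[0,u]$.

Since $\lambda<1$, we have $\sigma_2>0$ for small $u$. Extending a cell upward then raises its line, so $z_n=a_{n+1}$ for large $n$. We consider only such $n$.

Let $u_n=1-F(a_n)$. Cell $n$ attains the envelope for $r$ in an interval $[r_n,r_{n-1}]$, where
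\begin{equation}\label{cross}
r_n=\frac{\sigma(u_n,u_{n+1})-\sigma(u_{n+1},u_{n+2})}{u_n-u_{n+1}}\ \ge\ \frac{u_n}2-o(u_n).
\end{equation}
The inequality holds because the envelope is nonnegative at $r_n$. Let $\Delta_n$ be the measure of the corresponding increments, and let $\bar r_n$ be the average of $r$ over them. Put
\[
E_n=2\big[\bar r_{n+1}-\sigma_1(u_{n+1},u_{n+2})\big].
\]
Move the boundary between cells $n$ and $n+1$, holding the assignment of increments fixed. The first-order condition is
\begin{equation}\label{foc}
2\sigma_2(u_n,u_{n+1})\,\Delta_n=E_n\,\Delta_{n+1}.
\end{equation}
Next, delete that boundary. The merged line lies above line $n$, so it cannot beat line $n+1$ on average over the increments of cell $n+1$. That is,
\begin{equation}\label{merge}
\bar r_{n+1}\le\frac{\sigma(u_n,u_{n+2})-\sigma(u_{n+1},u_{n+2})}{u_n-u_{n+1}}
=\sigma_1^0\Big(\frac{u_n+u_{n+1}}2,\,u_{n+2}\Big)+o(u_n).
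\end{equation}
Because $c''$ is continuous and positive, $\bar r_{n+1}$ is at least a constant times $r_n$. So \eqref{merge} gives $r_n=O(u_n)$. It follows that $\Delta_{n+1}=O(u_n)$ and $2\bar r_{n+1}=r_n+r_{n+1}+o(u_n)$.

We claim that $E_n\le(\frac{11}{12}+o(1))u_n$. Let $\tau=u_{n+1}/u_n$. By \eqref{merge},
\[
E_n\le\big(\tfrac32(1-\tau)+o(1)\big)u_n ,
\]
which proves the claim if $\tau\ge2/5$. Now let $\tau\le2/5$. From \eqref{cross} and $\sigma_2>0$,
\[
\frac{r_n}{u_n}\le\frac{\sigma^0(1,\tau)-\sigma^0(\tau,0)}{1-\tau}+o(1)\le\frac{3-2\tau^2}{4(1-\tau)}+o(1).
\]
Apply \eqref{merge} at $n+1$ and \eqref{cross} at $n+2$, and use the fact that $\sigma_1^0$ increases in $u'$. This gives
\begin{align*}
r_{n+1}&=2\bar r_{n+2}-r_{n+2}+o(u_n)\\
&\le2\sigma_1^0(u_{n+1},u_{n+2})-(u_{n+1}-u_{n+2})-\tfrac12u_{n+2}+o(u_n)\\
&\le2\sigma_1^0(u_{n+1},u_{n+2})-\tfrac12u_{n+1}+o(u_n).
\end{align*}
Adding the two bounds proves the claim:
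\[
\frac{E_n}{u_n}\le\frac{3-2\tau^2}{4(1-\tau)}-\frac\tau2+o(1)=\frac{3-2\tau}{4(1-\tau)}+o(1)\le\frac{11}{12}+o(1).
\]

Finally, $2\sigma_2(u_n,u_{n+1})=(1+o(1))[(1-\lambda)u_n+\lambda u_{n+1}]$. The bracket is at least $u_{n+1}$, so \eqref{foc} and the claim give
\[
\frac{\Delta_{n+1}}{u_{n+1}}\ge\Big(\frac{12}{11}-o(1)\Big)\frac{\Delta_n}{u_n}.
\]
Hence $\Delta_n/u_n\to\infty$. But the bracket is also at least $(1-\lambda)u_n$, so \eqref{foc} gives $\Delta_n=O(\Delta_{n+1})=O(u_n)$. This is a contradiction. \qed

\subsection*{Proof of Theorem \ref{small}}

\subsubsection*{Preliminaries}

For a pooling interval $J=(a,z)$, let $h=z-a$, $\underline f=\inf_Jf$, $R=\sup_Jf/\underline f$, and
\[
D_J=\int_{L_J}(x(\ell)-\xi(\ell))_+\,d\ell .
\]
Since $\xi(\ell)\in[a,z]$ on $L_J$, \eqref{profit} shows that profit is at most
\begin{equation}\label{split}
\int_0^{\bar q}g(\xi(\ell),c'(\ell))\,d\ell+\sum_J\big[(1-F(a))D_J-K_J\big].
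\end{equation}

\begin{lemma}\label{local}
For $\ell\in L_J$, writing $x=x(\ell)$ and $\xi=\xi(\ell)$,
\begin{equation}\label{green}
\Gamma_J(x)\ge\tfrac12\,\underline f\,\big[(x-a)(z-x)+(x-\xi)^2\big].
\end{equation}
Moreover,
\[
D_J\le\frac{Rh}2\,|L_J|\qquad\text{and}\qquad \gamma K_J\ge\frac{\underline f\,h}{2R}\,\big(D_J-R^2b\,|L_J|\big)_+ .
\]
\end{lemma}

\begin{proof}
Let $W$ be the quantile function of $G$. By \eqref{sandwich} and majorization on $J$,
\begin{equation}\label{major}
0\le\int_J(w-x)_+\,dG=\int_{F(\xi)}^{F(z)}(W-x)\le\int_\xi^z(\theta-x)\,dF .
\end{equation}
Therefore
\[
\Gamma_J(x)\ge\int_J\Big[\frac{(\theta-a)(z-x)}h-(\theta-x)_+\Big]dF+\int_\xi^x(x-\theta)\,dF .
\]
Replacing $f$ by $\underline f$ lowers both terms and gives \eqref{green}.

Suppose that $e=(x-\xi)/R$ is positive. Then $x-a\ge e$, since $\xi\ge a$. Also $z-x\ge e$, since \eqref{major} implies $(x-\xi)^2\le R(z-x)^2$. So $h\ge2e$, which gives the bound on $D_J$. Further, $(x-a)(z-x)\ge e(h-e)$, so the bracket in \eqref{green} is at least $eh$. The bound on $K_J$ now follows from Lemma~\ref{cost}, $\alpha\le R\underline f h/2$ and $K_J\ge0$.
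\end{proof}

Define
\[
\Psi(H,b)=\max_{d\ge0}\Big[Hd-\frac{d(d-b)_+}\gamma\Big]=bH+\frac{(\gamma H-b)_+^2}{4\gamma},
\qquad \psi(\theta)=f(\theta)\,\Psi(H(\theta),b).
\]
At $H=H(\theta)$ the maximum is attained at $d(\theta)$. We have $0\le\Psi_H\le b+\gamma H$ and $|\Psi_b|\le H$. Thus $\psi$ is nonnegative and $O(\eta)$, it has Lipschitz constant $O(\eta)$, and $\psi(1)=0$. Since $\int(1-F)\,d\qm=\EE[\qm(\theta)]$, the expansion to be proved is
\[
\Pi(b,\gamma)=\Pm+\int_0^{\bar q}\psi(\xm(\ell))\,d\ell+o(\eta).
\]

\subsubsection*{Lower bound}

Set $a_1=\theta_*$ and fix a large constant $C$. As long as $a_i\le1-C\eta$, choose $a_{i+1}\le a_i+C\eta$ with $\mu(a_i,a_{i+1})-a_i=d(a_i)$. The process stops, because $d$ is bounded away from zero on $[0,1-C\eta]$. Apply Lemma~\ref{twins} with $z_i=a_{i+1}$ and $q_i=\qm(a_{i+1})$.

We have $\alpha(a_i,a_{i+1})=f(a_i)d(a_i)(1+O(\eta))$ and $d(a_i)(d(a_i)-b)/\gamma=O(\eta)$. So an increment $\ell\in(q_{i-1},q_i]$ earns $g(a_i,c'(\ell))+\psi(a_i)+O(\eta^2)$. The point $\xm(\ell)$ is within $C\eta$ of $a_i$ and is a critical point of $g(\cdot,c'(\ell))$. Replacing $a_i$ by $\xm(\ell)$ thus changes this amount by $O(\eta^2)$. The omitted increments below $\qm(1)$ have measure $O(\eta)$, and each is worth $O(\eta)$. This proves the lower bound, with error $O(\eta^2)$.

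\subsubsection*{Upper bound}

If $|L_J|>0$, put $\bar d=D_J/|L_J|$. Lemma~\ref{local} gives $h\ge2\bar d/R$, and hence
\[
\gamma K_J\ge|L_J|\,\underline f\,R^{-2}\,\bar d\,(\bar d-R^2b)_+ .
\]
The term for $J$ in \eqref{split} is therefore at most
\[
|L_J|\,\frac{\underline f}{R^2}\,\Psi\Big(\frac{R^2(1-F(a))}{\underline f},\,R^2b\Big)\le\int_{L_J}\big[\psi(\xi(\ell))+O(\eta h)\big]\,d\ell ,
\]
where we used $R=1+O(h)$. Let $h(\ell)$ be the length of the pooling interval containing $x(\ell)$, or zero if there is none. Profit is at most
\begin{equation}\label{upper}
\int_0^{\bar q}\big[g(\xi(\ell),c'(\ell))+\psi(\xi(\ell))+O(\eta\,h(\ell))\big]\,d\ell .
\end{equation}

Take any sequence of parameters with $\eta\to0$, and outcomes within $\eta^2$ of the supremum. By the lower bound and \eqref{upper}, $\int g(\xi(\ell),c'(\ell))\,d\ell\to\Pm$. Since $\xm(\ell)$ is the unique maximizer of $g(\cdot,c'(\ell))$, it follows that $\xi\to\xm$ in measure, and so in $L^1$. Thus $\int\psi(\xi)=\int\psi(\xm)+o(\eta)$.

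It remains to show that $\int h(\ell)\,d\ell\to0$. If not, then along a subsequence there are pooling intervals $J_n\to(a,z)$, with $a<z$ and $|L_{J_n}|$ bounded away from zero. Since $\xm(\ell)>\theta_*$ for $\ell>0$, we have $z>\theta_*$. So, on a set of increments whose measure is bounded away from zero, $\xi(\ell)$ stays in a fixed compact subinterval of $(a,z)$. These increments belong to $L_{J_n}$ by \eqref{sandwich}, and for them the right side of \eqref{green} is bounded away from zero. Since $b\to0$, Lemma~\ref{cost} shows that $\gamma K$ is bounded away from zero. But $K\le\bar q$, because profit is nonnegative, and $\gamma\to0$. This contradiction proves the expansion.

\subsubsection*{The commission bill}

Fix $\tau$ with $0<|\tau|<1/2$. Multiplying all commissions by $1+\tau$ and dividing $\gamma$ by $1+\tau$ preserves (I-OB) and lowers profit by $\tau K$. For outcomes within $o(\eta)$ of the supremum, this gives
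\begin{align*}
-\tau K&\le\Pi\Big(b,\frac{\gamma}{1+\tau}\Big)-\Pi(b,\gamma)+o(\eta)\\
&=-\frac{\tau}{4\gamma}\int(\gamma^2H^2-b^2)_+\,f\,d\qm+O(\tau^2\eta)+o(\eta).
\end{align*}
Divide by $\tau\eta$, let $\eta\to0$, and then let $\tau\to0$ from each side. \qed

\subsection*{Proof of Proposition \ref{uq}}

Theorem~\ref{exact} covers $\gamma\le1$ and gives finiteness for $\gamma>1$. Let $\lambda<1$, and use the variables from the proof of its part (iii). Now $\sigma=\sigma^0$, and the objective is the integral of the envelope over $r\in[0,1]$. Since $\sigma_2^0>0$, the active cells are adjacent and the last one ends at $1$.

Put $\kappa=(2+\lambda)/4$. A single cell earns $u(1-\kappa u)^2/2$. This is uniquely maximized at $u=1/(3\kappa)$, where it equals $2/(27\kappa)$ and the cell serves $r\in[1/3,1]$. Together with \eqref{menu}, this gives the displayed formulas. Splitting off the top $\epsilon$ of types changes the objective by
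\[
\Big(\frac1{18}-\frac{1-\lambda}{9\kappa}\Big)\epsilon+o(\epsilon),
\]
which is positive if $\lambda>2/3$. So at least two cells are active when $1<\gamma<3/2$.

Let $\lambda\le2/3$, and put $\omega_i=\kappa u_i$ for the $N$ active cells, with $\omega_{N+1}=0$. Then
\[
\kappa\,\sigma^0(u_i,u_{i+1})=\omega_i^2+\frac{2(1-\lambda)\omega_i\omega_{i+1}+\lambda\omega_{i+1}^2}{2+\lambda}\ \ge\ S(\omega_i,\omega_{i+1}),
\]
where $S(\omega,\omega')=\omega^2+\omega'(\omega+\omega')/4$. Hence
\[
\kappa\,\Pi(0,\gamma)\le Z(\omega):=\int_0^1\max_i\big[\omega_ir-S(\omega_i,\omega_{i+1})\big]_+\,dr .
\]
The function $Z$ attains its maximum over $\omega_1\ge\dots\ge\omega_N\ge0$, since terms above $1$ can be replaced by $1$. The maximum is at least $2/27$.

We claim that no maximizer has two or more positive terms that are all distinct and all active. Suppose one does, and let $\tau=\omega_2/\omega_1>0$. Scaling all terms by $\zeta$ turns $Z$ into $\zeta^3$ times the integral of the same envelope over $[0,1/\zeta]$. The first-order condition at $\zeta=1$ gives
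\[
\frac29\le3Z=\omega_1-S(\omega_1,\omega_2)\le\frac1{4+\tau+\tau^2},
\]
so $\tau<3/8$. The first two lines cross at $r=\nu\omega_1$, where
\[
\nu\le1+\tau+\frac{\tau(1+\tau)}{4(1-\tau)}\le1+1.55\,\tau .
\]
The first-order condition for $\omega_1$ is $1-\nu\omega_1=2\omega_1(2+\tau/4-\nu)$. Since $S_1(\omega_2,\omega_3)\ge2\tau\omega_1$, the condition for $\omega_2$ implies
\[
(1-\nu\omega_1)\,\frac{\omega_1(1+2\tau)}4\le\frac{\omega_1^2(\nu-2\tau)_+^2}2 .
\]
Together they give $(2+\tau/4-\nu)(1+2\tau)\le(\nu-2\tau)_+^2$. The left side is at least $(1-1.3\tau)(1+2\tau)\ge1-0.275\tau$. The right side is at most $(1-0.45\tau)^2\le1-0.45\tau$. This contradiction proves the claim.

Deleting an inactive or repeated term does not lower $Z$, because $S$ increases in $\omega'$. So a maximizer with the fewest positive terms has exactly one, and $\max Z=2/27$. It follows that $\kappa\,\Pi(0,\gamma)=Z(\omega)=2/27$ for the sequence of any maximizing partition. The two envelopes then coincide, so all $N$ lines are active in $Z$. By the claim, $N=1$. \qed

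\subsection*{Proof of Theorem \ref{regulation}}

\subsubsection*{Part (i)}

Fix an outcome with monotone commissions, and let $Q$ be the quality bought at $w$. Any item that is optimal for the buyer at $w'>w$ has quality at least $Q$, and hence a commission at least as large. So
\[
v(w')\ge v(w)+Q\,(w'-w)\qquad\text{for }w'\ge w .
\]
Let $\theta_\epsilon=F^{-1}(\epsilon+(1-\epsilon)F(\theta))\ge\theta$. The intermediary can reveal the lowest $\epsilon$ of types and send type $\theta_\epsilon$ the message intended for $\theta$. After that message, the posterior mean is $\EE(\theta_\epsilon\mid\text{message})\ge w$. Since $v\ge0$, (I-OB) implies
\[
\EE\,v(w)\ge(1-\epsilon)\big(\EE\,v(w)+\EE[Q(\theta_\epsilon-\theta)]\big).
\]
Rearranging, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\EE\,v(w)\ge\EE[QH(\theta)]$. If $\gamma\le1$, profit is at most
\[
\EE[t-\gamma k-c(Q)]=\EE[(\theta+b)Q-c(Q)]-\EE\,v(w)\le\EE\big[(\theta+b-H(\theta))Q-c(Q)\big].
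\]
This proves the bound. At $b=0$ the bound is $\Pm$, which the Mussa--Rosen menu and full disclosure attain. For small $b>0$ it is $\Pm+b\,\EE[\qm(\theta)]+O(b^2)$, because $c''>0$. The lower-bound construction for Theorem~\ref{small}, with $d\equiv b$ and only the plain items, earns this amount up to $O(b^2)$ without commissions.

Now let $\gamma>1$ and $b=0$. Divide $[\theta_*,1]$ into intervals $[a_i,a_{i+1}]$ of length $h$. Offer qualities $q_i=\qm(a_{i+1})$ at the prices in \eqref{menu}, with commissions $\sum_{j\le i}(w_j-a_j)\Delta_j/\gamma$. At type $\theta$, the intermediary gains $(\theta-a_i)\Delta_i$ from item $i$ over item $i-1$. Pooling the intervals gives him his favorite item at every type, so it satisfies (I-OB). Profit is
\[
\Pm+(1-\lambda)\,\frac h2\,\EE[\qm(\theta)]+O(h^2),
\]
which exceeds $\Pm$ for small $h$.

\subsubsection*{Part (ii)}

For the lower bound, start at $a_1=\theta_*$ and choose $a_{i+1}$, for as long as possible, so that
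\[
(a_{i+1}-a_i)\big(\qm(a_{i+1})-\qm(a_i)\big)=4\gamma\varepsilon .
\]
The lengths $h_i=a_{i+1}-a_i$, and the remainder at the top, are $O(\sqrt\varepsilon)$. Apply Lemma~\ref{twins} with $q_i=\qm(a_{i+1})$. By \eqref{menu}, $k_i\le\Delta_ih_i/(4\gamma)=\varepsilon$. Profit tends to
\[
\Pm+\sum_i(1-F(a_i))\frac{h_i\Delta_i}2+O(\varepsilon)=\Pm+\sqrt{\gamma\varepsilon}\,\sum_i(1-F(a_i))\sqrt{h_i\Delta_i}+O(\varepsilon).
\]
The last sum converges to the integral in the statement.

For the upper bound, take outcomes that respect the cap and earn at least $\Pm$. The cap gives $K_J\le\varepsilon R\underline f h$, so $D_J\le2R^2\gamma\varepsilon$ by Lemma~\ref{local}. Multiplying this by the other bound on $D_J$ gives
\[
D_J\le R^{3/2}\sqrt{\gamma\varepsilon\,h\,|L_J|}.
\]
By the Cauchy--Schwarz inequality, $\sum_JD_J=O(\sqrt\varepsilon)$. So \eqref{split} implies that $\xi\to\xm$ in $L^1$.

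Pooling intervals longer than $\varepsilon^{1/4}$ add only $O(\varepsilon^{3/4})$ to \eqref{split}. For the others, $R\to1$ uniformly. Let $\beta$ be continuous and strictly positive on $[0,1]$, and use $2\sqrt{h|L_J|}\le\beta(a)h+|L_J|/\beta(a)$. Summing over these short intervals,
\begin{align*}
\sum_J(1-F(a))\sqrt{h|L_J|}&\le\frac12\int_0^1(1-F)\,\beta\,d\theta+\frac12\int_0^{\bar q}\frac{1-F(\xi(\ell))}{\beta(\xi(\ell))}\,d\ell+o(1)\\
&=\frac12\int_0^1(1-F)\Big(\beta+\frac{(\qm)'}{\beta}\Big)\,d\theta+o(1).
\end{align*}
Take $\beta=\sqrt{(\qm)'}$ on $[\theta_*,1]$, and extend it to $[0,\theta_*]$ with an arbitrarily small integral there. The first term of \eqref{split} is at most $\Pm$, so the upper bound follows. \qed

\end{document}
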